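\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{Regenerative Ulam--von Neumann Matrix Inversion:\\ The Sharp Central Limit Theorem and the Limit Laws Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regenerative Ulam--von Neumann algorithm of Ghosh, Horesh, Kalantzis, Lu and Nowicki estimates $(I-A)^{-1}$ from $K$ transitions of one Markov chain with transition matrix $P$. Their central limit theorem assumes that $H=(A_{i,j}^2/P_{i,j})$ has spectral radius less than one, and it leaves the covariance unspecified. We determine the asymptotic behavior of the same estimator for every irreducible $P$, assuming only that the inverse exists and has no zero on its diagonal. The central limit theorem holds at the rate $K^{-1/2}$ if and only if every matrix obtained from $H$ by deleting one state has spectral radius less than one. This can happen even when the Neumann series diverges. We compute the covariance, with a closed formula for the variance of each entry. On the boundary of this condition the limit is still normal, after an explicit logarithmic correction. Beyond the boundary no scaling gives a normal limit. There we find the exact order of the error, prove a stable limit theorem in the nonarithmetic case, and locate the point at which consistency is lost. All limit theorems hold jointly for the entries of the inverse.
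\end{abstract}

\section{Introduction}\label{sec:intro}

Markov chain Monte Carlo (MCMC) methods for linear algebra go back to the Ulam--von Neumann algorithm \cite{FL}. Given a $d\times d$ matrix $A$, one simulates a chain with transition matrix $P$ and multiplies the ratios $A_{x,y}/P_{x,y}$ along its path. These products estimate the terms of the Neumann series of $C=(I-A)^{-1}$. The classical convergence criterion is $\rho(H)<1$, where $H_{x,y}=A_{x,y}^2/P_{x,y}$ \cite{JML}.

Ghosh, Horesh, Kalantzis, Lu and Nowicki \cite{GHKLN} introduced a regenerative version, which cuts a single path into cycles and needs no truncation. Let $\widehat C^K$ be its output after $K$ transitions. Their main theorem is a central limit theorem (CLT): if $A$ is invertible, $\rho(A)<1$ and $\rho(H)<1$, then $\sqrt K(\widehat C^K-C)$ has a normal limit with some covariance matrix.\footnote{The entries of $H$ are printed in \cite{GHKLN} as $[A^2]_{i,j}/P_{i,j}$. We read the square entrywise, as in \cite{JML}, from which the criterion is quoted.} This hypothesis is inherited from the classical algorithm, and it is not the natural one for the regenerative algorithm.

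A cycle that ends at the state $j$ avoids $j$ until its last step. The relevant quantity is therefore
\[
r(s)=\max_{j}\ \rho\Big(\big(|A_{x,y}|^sP_{x,y}^{1-s}\big)_{x,y\ne j}\Big).
\]
Let $\kappa$ be the solution of $r(\kappa)=1$ when there is one, and let $m\ge1$ be the combinatorial multiplicity of Definition~\ref{def:critical}. Our main result, Theorem~\ref{thm:main}, is the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
Condition & Order of $\widehat C^K-C$ & Limit law\\
\hline
$r(2)<1$ & $K^{-1/2}$ & normal, with explicit covariance\\
$r(2)=1$ & $K^{-1/2}(\log K)^{m/2}$ & normal\\
$r(1)<1<r(2)$ & $K^{1/\kappa-1}(\log K)^{(m-1)/\kappa}$ & not normal; $\kappa$-stable if nonarithmetic\\
$r(1)\ge1$ & does not tend to zero & ---\\
\hline
\end{tabular}
\end{center}
It improves the theorem of \cite{GHKLN} in three ways.
\begin{itemize}
\item \textbf{Sharp condition:} The CLT at the rate $K^{-1/2}$ holds if and only if $r(2)<1$. One always has $r(2)<\rho(H)$, and $r(2)<1$ is compatible with arbitrarily large $\rho(H)$ and $\rho(A)$. Invertibility of $A$ and aperiodicity of $P$ are not needed.
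\item \textbf{Covariance:} The covariance is given by linear systems of size $d$. The variance of each entry has a closed form that can be estimated during the run.
\item \textbf{Remaining regimes:} The last three rows of the table describe all the cases in which this CLT fails. The stable regime already occurs for Katz centrality on a wheel graph, with the damping and the transition matrix used in \cite{GHKLN}.
\end{itemize}

\textbf{Related work.} To our knowledge, the theorem of \cite{GHKLN} is the only earlier limit theorem for this estimator. Its proof treats the cycle weights as uniformly bounded. We allow unbounded weights and use no result of that paper. Spectral criteria for the classical algorithm are studied in \cite{JML,BEHLS}, and Wu and Gleich \cite{WG} relax them by using a time-inhomogeneous walk. Glynn \cite{Glynn} relates the variance of Markov chain likelihood ratios to a Perron root. Dai and Walter \cite{DW} prove error bounds for a regenerative ratio estimator of discounted values, where the cycle weights lie in $[0,1]$.

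Power tails of random products are classical \cite{Kesten,Goldie}, and so is the method of exponential tilting and renewal theory that we use in Appendix~A. The closest work on tails is that of Beare and Toda. They express the tail exponent of one stopped Markov multiplicative process through a spectral radius \cite{BT1}, and they relate logarithmic corrections to chains of classes in the reducible case \cite{BT2}. The roles of $\kappa$ and $m$ for a single weight are thus anticipated by their results. Here we need the joint behavior of $d^2$ families of signed weights, whose cycles overlap and regenerate at different times. We obtain it by cutting the path at the occurrences of a few fixed words.

\textbf{Organization.} Section~\ref{sec:setting} sets up the spectral quantities. Section~\ref{sec:alg} recalls the estimator and constructs regeneration times common to all of its entries. Section~\ref{sec:analysis} contains the limit theorems. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

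\textbf{Notation.} We write $[d]=\{1,\dots,d\}$, and $\rho(\cdot)$ for the spectral radius. For a matrix $M$, $|M|$ is the sum of the moduli of its entries and $M[S]$ is the principal submatrix on $S\subseteq[d]$. The matrix $E_j$ is the identity with its $j$-th diagonal entry replaced by zero, so $\rho(ME_j)=\rho(M[[d]\setminus\{j\}])$. Random matrices are viewed as vectors in $\Real^{d^2}$, and normal laws may be degenerate. The symbol $\Rightarrow$ denotes convergence in distribution. The letter $c$ denotes positive constants that may change from line to line.

\section{MCMC matrix inversion: weights and spectral quantities}\label{sec:setting}

Throughout, $d\ge2$ and $A\in\Real^{d\times d}$. The matrix $B=I-A$ is invertible, and $C=B^{-1}$ satisfies $C_{j,j}\neq0$ for all $j$. The last condition is natural, because the algorithm computes $C_{j,j}$ as a reciprocal. It holds automatically when $r(1)<1$ (Lemma~\ref{lem:mean}), and in particular under the hypotheses of \cite{GHKLN}.

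The chain $X(t)$, $t\ge0$, has an arbitrary initial law and an irreducible transition matrix $P$, with $P_{x,y}>0$ exactly when $A_{x,y}\ne0$. Paths and strong connectivity refer to the directed graph of these transitions. On its edges put
\[
w_{x,y}=\frac{A_{x,y}}{P_{x,y}},\qquad [H_s]_{x,y}=P_{x,y}|w_{x,y}|^s\quad(s\ge0),
\]
and let both quantities be zero elsewhere. Thus $H_0=P$, $H_1=(|A_{x,y}|)$, $H_2=H$, and $r(s)=\max_j\rho(H_sE_j)$. The \emph{weight} of a path is the product of the $w_{x,y}$ along it, and $W_{u,v}$ is the weight of $(X(u),\dots,X(v))$. We call the time interval $[u,v]$ \emph{$j$-free} if $X(t)\ne j$ for $u<t<v$.

By Perron--Frobenius theory, a proper principal submatrix of an irreducible nonnegative matrix has a strictly smaller spectral radius. Hence $r(0)<1$ and $r(2)<\rho(H)$. The function $r$ is continuous. H\"older's inequality, applied to sums over paths, gives Kingman's inequality \cite{Kingman}
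\[
r(\lambda s+(1-\lambda)s')\le r(s)^\lambda r(s')^{1-\lambda},\qquad 0<\lambda<1 .
\]
Define $\kappa=\sup\{s:r(s)<1\}\in(0,\infty]$. It follows that $r(s)<1$ for $s<\kappa$. If $\kappa$ is finite, then $r(\kappa)=1$ and $r(s)>1$ for $s>\kappa$.

\begin{definition}\label{def:critical}
Let $\kappa<\infty$. A strongly connected set $S\subsetneq[d]$ is \emph{critical} if $\rho(H_\kappa[S])=1$. The \emph{multiplicity} is
\[
m=\max_{j\in[d]}\#\{S\text{ critical}: j\notin S\}.
\]
A critical set $S$ is \emph{nonarithmetic} if there is no $h>0$ such that $\log|W|\in h\mathbb Z$ for all weights $W$ of closed paths in $S$.
\end{definition}

\begin{lemma}\label{lem:critical}
Let $\kappa<\infty$. Then $m\ge1$, and every critical set $S$ has the following properties.
\begin{enumerate}
\item[(a)] $S$ is maximal among the strongly connected proper subsets of $[d]$.
\item[(b)] A path that leaves $S$ and later returns to $S$ visits every state outside $S$.
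\item[(c)] For $j\notin S$, some closed path from $j$ visits every state and returns to $j$ only at its end.
\end{enumerate}
\end{lemma}
\begin{proof}
The value $r(\kappa)=1$ is attained on a strongly connected component of some $[d]\setminus\{j\}$, so $m\geq1$. If $S\subsetneq S'\subsetneq[d]$ and $S'$ is strongly connected, then $r(\kappa)\ge\rho(H_\kappa[S'])>1$, which is false. This proves (a). The union of $S$ with a path as in (b) is strongly connected, so (b) follows.

For (c), take a shortest path that leaves $S$ and returns to it. By (b) and minimality, it visits each state outside $S$ exactly once. Close it with a path in $S$ that visits all of $S$, and start the result at $j$.
\end{proof}

By (a), the critical sets are found among the strongly connected components of the sets $[d]\setminus\{j\}$. If all these sets are strongly connected, then $m=1$.

\section{The regenerative algorithm: cycles and blocks}\label{sec:alg}

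\subsection{The estimator}

We describe the algorithm of \cite{GHKLN} in terms of its cycles. An \emph{$(i,j)$-cycle} opens whenever the chain is at $i$ and no $(i,j)$-cycle is open. It closes at the next visit to $j$. At any given time, closings come before openings. Let $\Gamma^K_{i,j}$ be the number of $(i,j)$-cycles closed by time $K$, and let $\Sigma^K_{i,j}$ be the sum of their weights. With $\widehat a^K_{i,j}=\Sigma^K_{i,j}/\Gamma^K_{i,j}$, the output is
\[
\widehat C^K=\Phi(\widehat a^K),\qquad
\Phi(a)_{j,j}=\frac1{1-a_{j,j}},\qquad \Phi(a)_{i,j}=\frac{a_{i,j}}{1-a_{j,j}}\quad(i\ne j).
\]
An entry is set to zero if its computation involves a division by zero.

Let $\Pi^t_{i,j}$ be the indicator that an $(i,j)$-cycle is open after the openings at time $t$. Let $\Lambda^t_{i,j}$ be the weight it has collected so far, or zero if there is no such cycle. For $e=(i,j)$, the row vector $z_e^t=(1,\Pi^t_{i,j},\Lambda^t_{i,j})$ satisfies
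\begin{equation}\label{eq:rec}
z_e^{t+1}=z_e^t\,G^e_{X(t),X(t+1)},\qquad
G^e_{x,y}=\begin{pmatrix}1&\iota&\iota\\0&\beta(1-\iota)&-\iota\beta\\0&0&\beta w_{x,y}\end{pmatrix},
\end{equation}
where $\iota=\ONE_{[y=i]}$ and $\beta=\ONE_{[y\ne j]}$.

Let $T_j=\inf\{t\ge1:X(t)=j\}$, and let a subscript on $\pr$ or $\ex$ indicate the initial state. By the strong Markov property, the weights of the $(i,j)$-cycles are independent copies of $\alpha^{ij}$, the variable $W_{0,T_j}$ under $\pr_i$. Their closing times form a delayed renewal process whose spacings have geometric tails and mean
\[
t_{j,j}=\ex_jT_j,\qquad t_{i,j}=\ex_iT_j+\ex_jT_i\quad(i\ne j).
\]
In particular, $\Gamma^K_{i,j}/K\to1/t_{i,j}$ almost surely.

\begin{lemma}\label{lem:mean}
For $s<\kappa$ we have $\ex|\alpha^{ij}|^s=[(I-H_sE_j)^{-1}H_s]_{i,j}<\infty$. If $\kappa>1$, the means $a_{i,j}=\ex[\alpha^{ij}]$ satisfy $\Phi(a)=C$, and $\widehat C^K\to C$ almost surely.
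\end{lemma}
\begin{proof}
The paths with $T_j=n+1$ contribute $[(H_sE_j)^nH_s]_{i,j}$ to the moment, which proves the first claim. For $\kappa>1$ define
\begin{equation}\label{eq:h}
h_j(j)=1,\qquad h_j(y)=a_{y,j}\quad(y\ne j).
\end{equation}
Conditioning on the first step gives $a_{x,j}=\sum_yA_{x,y}h_j(y)$ for all $x$. So $Bh_j$ is $1-a_{j,j}$ times the $j$-th unit vector, that is, $h_j(i)=(1-a_{j,j})C_{i,j}$. Taking $i=j$ shows that $a_{j,j}\ne1$ and $C_{j,j}\neq0$. Hence $\Phi(a)=C$, and the strong law of large numbers gives the last claim.
\end{proof}

\subsection{A common regeneration for all entries}

A \emph{word} is a fixed finite path. It is \emph{completed} at time $t$ if $(X(0),\dots,X(t))$ ends with it. Occurrences may overlap. At each visit to $j$, the $j$-th column of $\Lambda^t$ becomes the $j$-th unit vector. Therefore:
\begin{equation}\label{eq:reset}
\parbox{0.82\textwidth}{if a word that visits $j$ is completed at time $t$, then the $j$-th columns of $\Lambda^t$ and $\Pi^t$ are determined by that word.}
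\end{equation}

Fix a closed path $\omega_0$ that visits every state, and let $\sigma_0<\sigma_1<\cdots$ be its completion times. The \emph{blocks} $(X(t):\sigma_{n-1}\le t\le\sigma_n)$, $n\geq1$, are i.i.d. Their length $\tau$ has a geometric tail, because $P$ is irreducible. By \eqref{eq:reset}, $(X,\Pi,\Lambda)$ takes the same deterministic value at every $\sigma_n$.

Let $a$ be as in Lemma~\ref{lem:mean} if $\kappa>1$, and let $a=0$ otherwise. Define
\[
D^K_{i,j}=\Sigma^K_{i,j}-a_{i,j}\Gamma^K_{i,j},\qquad
Y_n=D^{\sigma_n}-D^{\sigma_{n-1}},\qquad
Y_n^*=\sum_{\sigma_{n-1}<t\le\sigma_n}|D^t-D^{t-1}|.
\]
The pairs $(Y_n,Y_n^*)$ are i.i.d. When we study a single block, we shift it to $[0,\tau]$ and drop the index $n$.

\begin{lemma}\label{lem:moments}
For $0<p<\kappa$, both $\ex[(Y^*)^p]$ and $\ex\sum_{t<\tau}|\Lambda^t|^p$ are finite. If $\kappa>1$, then $\ex[Y]=0$.
\end{lemma}
\begin{proof}
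Let $\overline W\ge1$ be the maximum of $|W_{u,v}|$ over the intervals $[u,v]\subseteq[0,\tau]$ that are $j$-free for some $j$. Take $s\in(p,\kappa)$. Bounding the maximum by a sum and using the Markov property at $u$, we get
\begin{equation}\label{eq:union}
\ex\big[\overline W^s\big]\le1+\sum_{u\ge0}\pr[\tau>u]\ \max_x\sum_{j,y}\sum_{n\ge0}[(H_sE_j)^nH_s]_{x,y}<\infty .
\end{equation}
Within the block, the entries of $\Lambda^t$ and the weights of the closing cycles are at most $c\overline W$ in modulus. At most $d$ cycles close at each step. So $Y^*\le c\tau\overline W$ and $\sum_{t<\tau}|\Lambda^t|^p\le c\tau\overline W^p$, and H\"older's inequality applies. If $\kappa>1$, then almost surely $D^K/K\to0$ and $D^{\sigma_n}/n\to\ex[Y]$. Thus $\ex[Y]=0$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\kappa_*=\min(\kappa,2)$ and $n_K=\lfloor K/\ex[\tau]\rfloor$. Then
\[
K^{-1/\kappa_*}\max_{|k-K|\le K^{2/3}}\Big|D^k-\sum_{n=1}^{n_K}Y_n\Big|\to0\quad\text{in probability}.
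\]
\end{lemma}
\begin{proof}
Let $L=\lceil K^{3/4}\rceil$. By Chebyshev's inequality, with probability tending to one all the indices $k$ lie in $[\sigma_{n_K-L},\sigma_{n_K+L}]$. On this event the maximum is at most
\[
|D^{\sigma_0}|+2\max_{l\le2L}\Big|\sum_{n=n_K-L+1}^{n_K-L+l}Y_n\Big|+\max_{|n-n_K|\le L}Y^*_n .
\]
Choose $p\in(3\kappa_*/4,\kappa_*)$. The last two terms have $p$-th moments $O(L)$. For the partial sums this follows from subadditivity if $p\le1$. If $p>1$, it follows from Doob's inequality and the bound $\ex|\sum\xi_n|^p\le2\sum\ex|\xi_n|^p$, valid for independent centered real variables and $1\le p\le2$ \cite{vBE}. Finally, $L^{1/p}=o(K^{1/\kappa_*})$.
\end{proof}

\section{Probabilistic analysis of the estimator}\label{sec:analysis}

The main theorem rests on two results about the block sum $Y$. The first gives its covariance when this is finite, and the second gives its tails. For $\kappa>1$, define the invertible linear map $\cL$ on $\Real^{d\times d}$ by
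\[
(\cL D)_{j,j}=C_{j,j}^2\,t_{j,j}D_{j,j},\qquad
(\cL D)_{i,j}=C_{j,j}\big(t_{i,j}D_{i,j}+C_{i,j}\,t_{j,j}D_{j,j}\big)\quad(i\ne j).
\]
It is the derivative of $\Phi$ at $a$, applied to the matrix $(t_{i,j}D_{i,j})$.

\begin{theorem}\label{thm:cov}
Let $\kappa>2$, and put $\Omega=\operatorname{Cov}(Y)/\ex[\tau]$ and $M_C=\cL\Omega\cL^\top$.
\begin{enumerate}
\item[(a)] For $e=(i,j)$ and $f=(k,l)$, the equations
\begin{equation}\label{eq:mu}
\mu(y)=\sum_xP_{x,y}\,\mu(x)\,\big(G^e_{x,y}\otimes G^f_{x,y}\big),\qquad\sum_x\mu_1(x)=1,
\end{equation}
have a unique solution in row vectors $\mu(x)\in\Real^9$, $x\in[d]$. With $h_j$ as in \eqref{eq:h},
\[
\Omega_{e,f}=\sum_x\mu_9(x)\Big(\sum_yH_{x,y}h_j(y)h_l(y)-a_{x,j}a_{x,l}\Big).
\]
\item[(b)] Let $v_{i,j}=\operatorname{Var}(\alpha^{ij})=[(I-HE_j)^{-1}H]_{i,j}-a_{i,j}^2$. The diagonal entries of $M_C$ are $\varsigma^2_{j,j}=C_{j,j}^4t_{j,j}v_{j,j}$ and, for $i\neq j$,
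\[
\varsigma^2_{i,j}=C_{j,j}^2\left(\frac{C_{i,i}C_{j,j}+C_{i,j}C_{j,i}}{C_{i,i}C_{j,j}-C_{i,j}C_{j,i}}\;t_{i,j}v_{i,j}+C_{i,j}^2\,t_{j,j}v_{j,j}\right),
\]
where the denominator is not zero.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:cov}.
\end{proof}

\begin{theorem}\label{thm:tail}
Let $\kappa<\infty$ and $\ell(x)=x^{-\kappa}(\log x)^{m-1}$. Let $\phi$ be any linear functional on $\Real^{d\times d}$. As $x\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $\pr[|Y|>x]=O(\ell(x))$, and $\liminf\pr[|Y_{j,j}|>x]/\ell(x)>0$ for some $j$.
\item[(b)] $(\log x)^{-m}\,\ex[\min(|\phi(Y)|,x)^\kappa]$ has a finite limit $\psi(\phi)$.
\item[(c)] If all critical sets are nonarithmetic, then $\pr[\phi(Y)>x]/\ell(x)$ has a finite limit.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:tail}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, exactly one of the following cases occurs as $K\to\infty$.
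\begin{enumerate}
\item[(i)] If $r(2)<1$, then $\sqrt K\,(\widehat C^K-C)\Rightarrow\mathcal N(0,M_C)$, with $M_C$ given by Theorem~\ref{thm:cov}.
\item[(ii)] If $r(2)=1$, then $\sqrt{K/(\log K)^m}\,(\widehat C^K-C)$ converges in distribution to a centered normal matrix with nonzero covariance.
\item[(iii)] If $r(1)<1<r(2)$, so that $1<\kappa<2$, then the sequence
\[
K^{1-1/\kappa}(\log K)^{-(m-1)/\kappa}\,(\widehat C^K-C)
\]
is tight, and none of its subsequential limits is normal or constant. If all critical sets are nonarithmetic, it converges in distribution to a strictly $\kappa$-stable random matrix.
\item[(iv)] If $r(1)\ge1$, then $\widehat C^K$ does not converge to $C$ in probability.
\end{enumerate}
In particular, $\sqrt K(\widehat C^K-C)$ is tight if and only if it has a normal limit, and this happens if and only if $r(2)<1$. If $r(2)>1$, there is no sequence $c_K\to\infty$ for which $c_K(\widehat C^K-C)$ has a nonzero normal limit.
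\end{theorem}

\begin{proof}
We use the classical criteria for sums of i.i.d.\ real variables $Z_n$ \cite[Chapter~15]{Kallenberg}. Let $b_K\to\infty$ and $\overline Z_K=b_K^{-1}\sum_{n\le n_K}Z_n$.
\begin{enumerate}
\item[(G1)] If $\overline Z_K$ converges in distribution along a subsequence, then the limit is infinitely divisible. Its L\'evy measure $\nu$ satisfies $n_K\pr[|Z|>xb_K]\to\nu(|y|>x)$ along that subsequence, at all continuity points $x>0$. For a normal or constant limit, $\nu=0$.
\item[(G2)] Suppose that $\ex[Z]=0$ and that $n_K\pr[\pm Z>xb_K]\to\nu(\pm y>x)$ for all $x>0$. Suppose also that, with $K\to\infty$ first (upper and lower limits),
\[
\frac{n_K}{b_K^2}\ex[Z^2;|Z|\le xb_K]\to\sigma^2\quad(x\to0),\qquad
\frac{n_K}{b_K}\ex[|Z|;|Z|>xb_K]\to0\quad(x\to\infty).
\]
Then $\overline Z_K$ converges to the centered infinitely divisible law with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$.
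\end{enumerate}

In cases (i), (ii) and (iii), let $b_K$ be $K^{1/2}$, $K^{1/2}(\log K)^{m/2}$ and $K^{1/\kappa}(\log K)^{(m-1)/\kappa}$, respectively. Put $\overline Y_K=b_K^{-1}\sum_{n\le n_K}Y_n$. Note that $\widehat a^K_{i,j}-a_{i,j}=D^K_{i,j}/\Gamma^K_{i,j}$ and $b_K=o(K)$. If $\overline Y_K$ is tight, Lemma~\ref{lem:reduction} and a first-order expansion of $\Phi$ give
\begin{equation}\label{eq:delta}
\frac K{b_K}(\widehat C^K-C)-\cL\overline Y_K\to0\quad\text{in probability}.
\end{equation}
Since $\cL$ is invertible, it is enough to study $\overline Y_K$. Below, $Z=\phi(Y)$, and $j$ is the index in Theorem~\ref{thm:tail}(a).

\emph{Case (i).} Here $\kappa>2$. By Lemma~\ref{lem:moments} and the multivariate CLT, $\overline Y_K\Rightarrow\mathcal N(0,\Omega)$.

\emph{Case (ii).} Here $\kappa=2$. Fix $x>0$. By Theorem~\ref{thm:tail}(a), both $n_K\pr[|Z|>xb_K]$ and $n_Kb_K^{-1}\ex[|Z|;|Z|>xb_K]$ are $O(1/\log K)$. Since $\log b_K\sim\frac12\log K$, Theorem~\ref{thm:tail}(b) then gives
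\[
n_Kb_K^{-2}\,\ex[Z^2;|Z|\le xb_K]\to\frac{\psi(\phi)}{2^m\,\ex[\tau]}.
\]
By (G2), $\phi(\overline Y_K)$ has a centered normal limit with this variance. This holds for all $\phi$, so $\overline Y_K$ is tight and converges to a centered normal matrix. The lower bound in Theorem~\ref{thm:tail}(a) shows that $\psi(\phi)>0$ for $\phi(Y)=Y_{j,j}$.

\emph{Case (iii).} Now $K\ell(xb_K)\to\kappa^{1-m}x^{-\kappa}$ for each $x>0$. Integrating the upper bound in Theorem~\ref{thm:tail}(a), we find
\[
\limsup_{K\to\infty}\frac{n_K}{b_K^2}\ex[Z^2;|Z|\le xb_K]\le cx^{2-\kappa},\qquad
\limsup_{K\to\infty}\frac{n_K}{b_K}\ex[|Z|;|Z|>xb_K]\le cx^{1-\kappa}.
\]
Splitting each $Z_n$ at the level $b_K$ shows that $\ex|\overline Z_K|$ is bounded. Hence $\overline Y_K$ is tight. By (G1) and the lower bound in Theorem~\ref{thm:tail}(a), the $(j,j)$ entry of any subsequential limit has a nonzero L\'evy measure. So this limit is neither normal nor constant.

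In the nonarithmetic case, Theorem~\ref{thm:tail}(c) gives $n_K\pr[\pm Z>xb_K]\to c_\pm x^{-\kappa}$ with $c_\pm\geq0$. By (G2) with $\sigma^2=0$, every $\phi(\overline Y_K)$ converges to a centered, hence strictly, $\kappa$-stable law, possibly zero. Thus $\overline Y_K$ converges, and its limit is strictly $\kappa$-stable because all its projections are.

\emph{Case (iv).} Here $\kappa\le1$ and $D^K=\Sigma^K$. Suppose that $\widehat C^K_{j,j}\to C_{j,j}$ in probability. As $C_{j,j}\ne0$, the average $\widehat a^K_{j,j}$ converges in probability to a constant. So does $K^{-1/\kappa}\Sigma^K_{j,j}$, and by Lemma~\ref{lem:reduction} so does $K^{-1/\kappa}\sum_{n\le n_K}[Y_n]_{j,j}$. Then (G1) gives $n_K\pr[|Y_{j,j}|>K^{1/\kappa}]\to0$, which contradicts Theorem~\ref{thm:tail}(a).

\emph{The final assertions.} In cases (ii) and (iii), $b_K/\sqrt K\to\infty$ and the subsequential limits are nonzero, so $\sqrt K(\widehat C^K-C)$ is not tight. In case (iv), $c_K(\widehat C^K-C)$ is not tight for any $c_K\to\infty$. Finally, suppose that $c_K(\widehat C^K-C)$ has a nonzero normal limit in case (iii). Pass to a subsequence along which $\overline Y_K$ converges in distribution and $c_Kb_K/K$ converges in $[0,\infty]$. Both random limits are nonzero, so the limit of $c_Kb_K/K$ is positive and finite. The limit of $\overline Y_K$ is then normal, a contradiction.
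\end{proof}

\subsection{Consequences for output analysis}

The algorithm of \cite{GHKLN} stops at the random time $K_N=\min\{K:\min_{i,j}\Gamma^K_{i,j}\ge N\}$. The limit theorems carry over to this rule, and Theorem~\ref{thm:cov}(b) gives confidence intervals.

\begin{corollary}
Let $t_*=\max_{i,j}t_{i,j}$.
\begin{enumerate}
\item[(a)] Statements (i)--(iii) of Theorem~\ref{thm:main} hold for $\widehat C^{K_N}$ as $N\to\infty$, with $K=\lfloor Nt_*\rfloor$ in the normalization.
\item[(b)] Let $r(2)<1$ and $\varsigma_{i,j}>0$. Define $\widehat\varsigma_{i,j}^{\,2}$ from Theorem~\ref{thm:cov}(b) by replacing $C$ with $\widehat C^K$, each $t_{k,l}$ with $K/\Gamma^K_{k,l}$, and each $v_{k,l}$ with the sample variance of the weights of the $(k,l)$-cycles. Then $\sqrt K(\widehat C^K_{i,j}-C_{i,j})/\widehat\varsigma_{i,j}\Rightarrow\mathcal N(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
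The $N$-th $(i,j)$-cycle closes at time $Nt_{i,j}+O(\sqrt N)$ in probability. So $|K_N-K|\le K^{2/3}$ with probability tending to one. Lemma~\ref{lem:reduction} is uniform on this range, and \eqref{eq:delta} therefore holds with $\widehat C^{K_N}$ in place of $\widehat C^K$. This proves (a). Part (b) follows from the strong law and Slutsky's theorem.
\end{proof}

Part (b) costs one additional matrix, which accumulates the squared cycle weights.

\subsection{The covariance of the block sum: proof of Theorem~\ref{thm:cov}}\label{sec:cov}

\begin{proof}[Proof of (a)]
We turn $D^t$ into a martingale by adding the expected contribution of the open cycles. Put
\[
\widetilde D^t_{i,j}=D^t_{i,j}+\Lambda^t_{i,j}\,a_{X(t),j}-\Pi^t_{i,j}\,a_{i,j}.
\]
Let $x=X(t)$ and $y=X(t+1)$. In the notation of \eqref{eq:rec},
\begin{align*}
D^{t+1}_{i,j}-D^t_{i,j}&=(1-\beta)\big(w_{x,y}\Lambda^t_{i,j}-a_{i,j}\Pi^t_{i,j}\big),\\
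\Lambda^{t+1}_{i,j}a_{y,j}-\Pi^{t+1}_{i,j}a_{i,j}&=\beta\big(w_{x,y}\Lambda^t_{i,j}a_{y,j}-a_{i,j}\Pi^t_{i,j}\big).
\end{align*}
Consequently
\[
\widetilde D^{t+1}_{i,j}-\widetilde D^t_{i,j}=\Lambda^t_{i,j}\big(w_{x,y}h_j(y)-a_{x,j}\big).
\]
This is a martingale difference, because $a_{x,j}=\sum_yA_{x,y}h_j(y)$. The added terms agree at the two ends of a block, so $Y=\widetilde D^\tau-\widetilde D^0$. By Lemma~\ref{lem:moments} the stopped martingale is bounded in $L^2$. Orthogonality of its increments gives the stated formula for $\Omega_{e,f}$, with
\[
\mu(x)=\frac1{\ex[\tau]}\,\ex\sum_{t=0}^{\tau-1}\ONE_{[X(t)=x]}\;z^t_e\otimes z^t_f .
\]
The sum is unchanged if $t$ runs from $1$ to $\tau$ instead. Together with \eqref{eq:rec}, this shows that $\mu$ solves \eqref{eq:mu}.

For uniqueness, note that $G^e_{x,y}\otimes G^f_{x,y}$ is upper triangular. The equation for the $n$-th coordinate of $\mu$ therefore reads $\mu_n=\mu_nP^{[n]}+(\text{terms in }\mu_1,\dots,\mu_{n-1})$, where $P^{[n]}_{x,y}=P_{x,y}[G^e_{x,y}\otimes G^f_{x,y}]_{n,n}$. Since $P^{[1]}=P$, the vector $\mu_1$ is the stationary law. For $n>1$, the moduli of the entries of $P^{[n]}$ are bounded by the entries of $H_sE_j$ or of $H_sE_l$, for some $s\in\{0,1,2\}$. Hence $\rho(P^{[n]})<1$, and $\mu_n$ is determined.
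\end{proof}

\begin{proof}[Proof of (b)]
Fix $j$ and cut the path at its visits to $j$. Apart from an initial term, the $j$-th column of $D^K$ is a sum of $\Gamma^K_{j,j}$ i.i.d.\ centered vectors. They are distributed as the vector $\xi$ defined under $\pr_j$ by
\[
\xi_j=W_{0,T_j}-a_{j,j},\qquad \xi_i=\ONE_{[T_i<T_j]}\big(W_{T_i,T_j}-a_{i,j}\big)\quad(i\ne j).
\]
By Anscombe's CLT for randomly indexed sums \cite{Gut}, this column divided by $\sqrt K$ has a normal limit with covariance $\ex[\xi\xi^\top]/t_{j,j}$. By Lemma~\ref{lem:reduction} and the CLT for the $Y_n$, this is the corresponding block of $\Omega$.

Comparing the growth rates of $\Gamma^K_{i,j}$ and $\Gamma^K_{j,j}$ shows that $\pr_j[T_i<T_j]=t_{j,j}/t_{i,j}$. Put $\chi=\ex_j[W_{0,T_i};T_i<T_j]$. The strong Markov property at $T_i$ gives
\[
\ex[\xi_j^2]=v_{j,j},\qquad\ex[\xi_i^2]=v_{i,j}\,t_{j,j}/t_{i,j},\qquad\ex[\xi_i\xi_j]=\chi v_{i,j}.
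\]
Applying $\cL$, we obtain the formula for $\varsigma^2_{j,j}$, and
\[
\varsigma^2_{i,j}=C_{j,j}^2\big((1+2\chi C_{i,j})\,t_{i,j}v_{i,j}+C_{i,j}^2t_{j,j}v_{j,j}\big).
\]
Let $S=[d]\setminus\{i,j\}$. As $\rho(H_1[S])<1$, summing over paths gives $\chi=A_{j,i}+A_{j,S}B[S]^{-1}A_{S,i}$, the second term being absent if $d=2$. So $-\chi$ is the $(j,i)$ entry of the Schur complement of $B[S]$ in $B$. This Schur complement is the inverse of $C[\{i,j\}]$. Hence $C[\{i,j\}]$ is nonsingular and $\chi=C_{j,i}/(C_{i,i}C_{j,j}-C_{i,j}C_{j,i})$.
\end{proof}

\subsection{The tails of the block sum: proof of Theorem~\ref{thm:tail}}\label{sec:tail}

Large weights come from long stays in critical sets. We isolate these stays so that, given the rest of the block, $Y$ is a multilinear polynomial in independent variables plus a lighter remainder.

For each critical set $S$, fix a closed path $\omega_S$ in $S$ that visits all of $S$ and is longer than $\omega_0$. Write $\omega_{[d]}=\omega_0$. By Lemma~\ref{lem:critical}(a) and the choice of lengths, none of these words is a subpath of another. A \emph{marker of type $S$} is a time at which $\omega_S$ is completed, where $S$ is critical or $S=[d]$. Each marker has exactly one type, and
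\begin{equation}\label{eq:order}
\text{occurrences of these words end in the same order as they start.}
\end{equation}

The segments of the path between consecutive markers are called \emph{pieces}. By \eqref{eq:order} and the strong Markov property, the law of the piece after a marker, given the past, depends only on the type of that marker. A piece is a \emph{loop} if it starts at a marker of a critical type $S$ and stays in $S$. The word completed at its end then lies in $S$, so the loop ends at a marker of type $S$. All other pieces are \emph{links}.

A block consists of links separated by \emph{runs}. A run is a maximal, possibly empty, sequence of loops, and its type is the type of its markers. An empty run is a single marker and has weight one. Let $V_1,V_2,\dots$ be the weights of the successive runs in the block. For a set $J$ of indices, write $V_J=\prod_{k\in J}V_k$. Let $\cG$ be the $\sigma$-field generated by the sequence of links, viewed as paths without time labels. It determines the number of runs and their types. We write $\pr_\cG$ and $\ex_\cG$ for conditioning on $\cG$.

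For the piece after a marker of critical type $S$, let $\lambda_S(\cdot)$ be the probability that it is a loop with weight in the given set. The total mass $q_S$ of $\lambda_S$ is less than one, since the chain leaves $S$ almost surely. The probability of a block is the product of the probabilities of its pieces, and any sequence of loops of the right type can fill a run. Hence, given $\cG$, the $V_k$ are independent, and the weight of a run of type $S$ has the law
\begin{equation}\label{eq:run}
(1-q_S)\sum_{n\ge0}\lambda_S^{*n},
\end{equation}
where the convolution is multiplicative.

We also need a tilted chain. If $g>0$ is a right Perron vector of $H_\kappa[S]$, then
\begin{equation}\label{eq:Q}
Q_{x,y}=[H_\kappa]_{x,y}\,g_y/g_x,\qquad x,y\in S,
\end{equation}
is an irreducible stochastic matrix on the critical set $S$.

\begin{lemma}\label{lem:product}
Let $V$ be a product of $k\ge1$ independent variables with laws of the form \eqref{eq:run}. As $x\to\infty$:
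\begin{enumerate}
\item[(a)] $\pr[|V|>x]$ lies between two positive multiples of $x^{-\kappa}(\log x)^{k-1}$;
\item[(b)] $(\log x)^{-k}\,\ex[|V|^\kappa;|V|\le x]$ converges;
\item[(c)] if all critical sets are nonarithmetic, both $x^\kappa(\log x)^{1-k}\,\pr[\pm V>x]$ converge.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

For a piece $p$, let $\overline W(p)\ge1$ be the maximum of $|W_{u,v}|$ over the subintervals of $p$ that are $j$-free for some $j$.

\begin{lemma}\label{lem:piece}
There is $s>\kappa$ such that $\ex[\overline W(p)^s]<\infty$ for the piece $p$ after a marker of any type.
\end{lemma}
\begin{proof}
Fix $j$. Consider the paths with $n$ transitions that avoid $j$ and contain none of the words $\omega_S$. Let $\gamma_n(s)$ be the sum, over these paths, of the products of the entries of $H_s$ along them.

Each such path crosses at most $d$ strongly connected components $S$ of $[d]\setminus\{j\}$, each of them once, and $\rho(H_\kappa[S])\le1$ for all of them. If $\rho(H_\kappa[S])<1$, the part of $\gamma_n(\kappa)$ coming from paths inside $S$ decays exponentially in $n$. Otherwise $S$ is critical. By \eqref{eq:Q}, that part is then at most a constant times the largest probability that the $Q$-chain makes $n$ steps without completing $\omega_S$. This also decays exponentially. Taking convolutions, we see that $\gamma_n(\kappa)$ decays exponentially. Since $\gamma_n(s)\le(\max|w_{x,y}|)^{(s-\kappa)n}\gamma_n(\kappa)$, the series $\sum_n\gamma_n(s)$ converges for all $j$ when $s$ is slightly larger than $\kappa$.

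No word is completed strictly inside a piece. So the interior of a $j$-free subinterval of $p$ is one of the paths just counted. The length of $p$ is at most the waiting time for $\omega_0$, and has a finite mean. The union bound in \eqref{eq:union}, restricted to these paths, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:decomp}
We have
\begin{equation}\label{eq:decomp}
Y=\sum_J\Theta_JV_J+R,
\end{equation}
where $J$ ranges over the nonempty sets of at most $m$ consecutive run indices, and:
\begin{enumerate}
\item[(a)] the matrices $\Theta_J$ are $\cG$-measurable;
\item[(b)] $\ex\big[\tau^q(1+|R|+\sum_J|\Theta_J|)^\kappa\big]<\infty$ for every $q\ge0$;
\item[(c)] for some $j$, with positive probability $[\Theta_J]_{j,j}\ne0$ for some $J$ with $|J|=m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a run of type $S$. If $j\notin S$, no cycle of column $j$ closes during the run. None opens either, because $\omega_S$ has already visited all of $S$ without visiting $j$. If $j\in S$, then by \eqref{eq:reset} the $j$-th columns of $\Lambda$ and $\Pi$ are the same at the two ends of the run. In particular, every run leaves $\Pi$ as it found it.

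Take an $(i,j)$-cycle that closes at a time $v\in(0,\tau]$. Let $t_0<v$ be the last marker before $v$ whose type contains $j$; time $0$ is such a marker. Let $u$ be the later of $t_0$ and the opening time of the cycle. The weight of the cycle is $\Lambda^u_{i,j}W_{u,v}$. Here $\Lambda^u_{i,j}$ is either one or, by \eqref{eq:reset}, a constant determined by the type of $t_0$.

The interval $[u,v]$ is $j$-free, and the types of the markers in $(u,v)$ do not contain $j$. By the first paragraph, the runs of these markers lie entirely in $(u,v)$. Let $J$ be the set of their indices, which are consecutive. Their types are distinct, for otherwise the path would leave a critical set and return to it without visiting $j$, contrary to Lemma~\ref{lem:critical}(b). Hence $|J|\le m$.

If $J$ is empty, then $[u,v]$ lies in one piece. We put the weights of all such cycles, and all the centering terms $-a_{i,j}$, into $R$. If $J$ is not empty, the rest of $[u,v]$ consists of $|J|+1$ stretches lying in consecutive links. The weight of the cycle is then $\theta V_J$, where $\theta\neq0$ is $\Lambda^u_{i,j}$ times the weights of these stretches. We add $\theta$ to $[\Theta_J]_{i,j}$. This gives \eqref{eq:decomp}. Since runs do not change $\Pi$, the links determine the evolution of $\Pi$ along the links. They therefore determine these cycles, together with their sets $J$ and factors $\theta$. This proves (a).

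Let $\theta^*$ be the maximum of $\overline W(p)$ over the pieces of the block and of the products of $\overline W(p)$ over at most $m+1$ consecutive links. Then $1+|R|+\sum_J|\Theta_J|\le c\tau\theta^*$. Label each piece by the types of its two markers and by whether it is a loop. Given the sequence of labels, the pieces are independent and their laws come from a finite list. With $s$ from Lemma~\ref{lem:piece}, the conditional mean of $(\theta^*)^s$ is thus at most a constant times the number of pieces. So $\ex[(\theta^*)^s]\le c\,\ex[\tau]$, and H\"older's inequality gives (b).

For (c), choose $j$ outside $m$ critical sets. Take the closed path of Lemma~\ref{lem:critical}(c), and insert the word of each of these $m$ sets at a visit to its initial state. The chain traverses the resulting path infinitely often. So with positive probability a $(j,j)$-cycle along this path closes in a given block. For this cycle, the word completed at $t_0$ visits $j$, and hence starts no later than the cycle does. By \eqref{eq:order}, the $m$ inserted words are completed after $t_0$. Thus $|J|=m$. Different $(j,j)$-cycles have disjoint sets $J$, so nothing cancels in $[\Theta_J]_{j,j}$.
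\end{proof}

The remaining step is a conditional form of the usual one-large-term argument for heavy-tailed sums; compare \cite{JM}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $Z=\phi(Y)$ and $\theta_J=\phi(\Theta_J)$. Let $n$ be the number of terms in \eqref{eq:decomp}; it is $\cG$-measurable and at most $m\tau+1$. Define
\[
F(x)=\sum_{|J|=m}\pr_\cG[\theta_JV_J>x].
\]

\emph{Domination.} By Lemma~\ref{lem:product}(a), for all $b\ge0$ and $x\ge3$,
\begin{equation}\label{eq:unif}
\pr_\cG[b|V_J|>x]\le c(1+b)^\kappa x^{-\kappa}(\log x)^{|J|-1}.
\end{equation}
If $|Z|>x$, one of its $n$ terms exceeds $x/n$ in modulus. Apply \eqref{eq:unif} to the products and Markov's inequality to $\phi(R)$. For $x\ge3$ this yields
\begin{equation}\label{eq:dom}
\pr_\cG[|Z|>x]\le\Xi\,\ell(x),\qquad
\Xi=c\,n^{1+\kappa}\,\ex_\cG\Big[\Big(1+|R|+\sum_J|\Theta_J|\Big)^\kappa\Big].
\end{equation}
By Lemma~\ref{lem:decomp}(b), $\ex[\Xi]<\infty$. This proves the upper bound in (a).

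\emph{One large term.} We now work conditionally on $\cG$, so that $n$ and the $\theta_J$ are constants. The tail of $|R|$ is $o(x^{-\kappa})$, because $\ex_\cG|R|^\kappa<\infty$. The tail of $|V_J|$ is $o(\ell(x))$ when $|J|<m$. For distinct $J$ and $J'$ of size $m$, write
\[
\min(|V_J|,|V_{J'}|)=|V_{J\cap J'}|\,\zeta,\qquad\zeta=\min(|V_{J\setminus J'}|,|V_{J'\setminus J}|).
\]
The variable $\zeta$ is independent of $V_{J\cap J'}$. It is a minimum of two independent products, so $\ex_\cG[\zeta^\kappa]<\infty$ by Lemma~\ref{lem:product}(a). The tail of $|V_{J\cap J'}|\zeta$ is therefore $o(x^{-\kappa})$ if $J\cap J'$ is empty. Otherwise it is $O(x^{-\kappa}(\log x)^{m-2})$, by \eqref{eq:unif}.

Fix $\epsilon\in(0,1)$. Outside an event of conditional probability $o(\ell(x))$, at most one term of $Z$ exceeds $\epsilon x/n$ in modulus, and such a term has $|J|=m$. Hence
\begin{equation}\label{eq:sandwich}
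F((1+\epsilon)x)-o(\ell(x))\le\pr_\cG[Z>x]\le F((1-\epsilon)x)+o(\ell(x)).
\end{equation}

\emph{Conclusion.} Apply \eqref{eq:sandwich} to $Z=\pm Y_{j,j}$, with $j$ from Lemma~\ref{lem:decomp}(c). By Lemma~\ref{lem:product}(a), $\liminf\pr_\cG[|Y_{j,j}|>x]/\ell(x)>0$ with positive probability. Fatou's lemma gives the lower bound in (a).

For (b), use the identity $\ex_\cG[\min(|Z|,x)^\kappa]=\int_0^x\kappa y^{\kappa-1}\pr_\cG[|Z|>y]\,dy$, and insert \eqref{eq:sandwich} for $\phi$ and $-\phi$. The error terms integrate to $o((\log x)^m)$. By Lemma~\ref{lem:product}(a) and (b),
\[
(\log x)^{-m}\sum_{|J|=m}\ex_\cG[\min(|\theta_JV_J|,x)^\kappa]
\]
converges. Letting $\epsilon\to0$, we see that $(\log x)^{-m}\ex_\cG[\min(|Z|,x)^\kappa]$ has the same limit. By \eqref{eq:dom} it is at most $c(1+\Xi)$, so dominated convergence proves (b).

In the nonarithmetic case, $F(x)/\ell(x)$ converges by Lemma~\ref{lem:product}(c). By \eqref{eq:sandwich}, $\pr_\cG[Z>x]/\ell(x)$ has the same limit. Now \eqref{eq:dom} and dominated convergence prove (c).
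\end{proof}

\section{Examples}\label{sec:examples}

Both examples are exact calculations. They use $P_{x,y}=|A_{x,y}|/\sum_k|A_{x,k}|$, the choice made in \cite{GHKLN}.

\subsection{A divergent Neumann series}

Let $0<p<1<\varrho$. Put $A_{x,x}=p$ and $A_{x,x+1}=\varrho-p$, with indices modulo $d$, and let all other entries be zero. Then $\det B=(1-p)^d-(\varrho-p)^d\ne0$, and every transition has weight $\varrho$. We have $\rho(A)=\varrho$ and $\rho(H)=\varrho^2$, so the Neumann series diverges and the theorem of \cite{GHKLN} does not apply.

Deleting a state leaves a matrix that is triangular after reordering. Hence
\[
r(s)=p\varrho^{s-1},\qquad\kappa=1+\frac{\log(1/p)}{\log\varrho}.
\]
The critical sets are the $d$ singletons, so $m=d-1$. The estimator is always consistent. It satisfies the CLT at the rate $K^{-1/2}$ exactly when $p\varrho<1$, which allows $\varrho$ to be arbitrarily large. For $p=1/2$ and $\varrho=2$ the limit is normal, but the error has order $K^{-1/2}(\log K)^{(d-1)/2}$. Thus every multiplicity $m\geq1$ occurs.

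\subsection{Katz centrality on a wheel}

Consider the wheel in which a hub is joined to every vertex of a rim cycle of length $120$. Its adjacency matrix has spectral norm $1+\sqrt{121}=12$. Following the damping rule of the Katz experiment in \cite{GHKLN}, let $A$ be this matrix multiplied by $\gamma=0.85/12$. Then $w_{x,y}=\gamma\deg(x)$ and $H_{x,y}=\gamma^2\deg(x)$ on the edges.

We have $r(1)<\rho(A)=0.85$. After a rim vertex is deleted, the graph still contains a star with $119$ spokes. Therefore
\[
r(2)\ge\gamma^2\sqrt{119\cdot120\cdot3}>1.03,
\]
and $1<\kappa<2$. The wheel stays connected after the deletion of any vertex, so critical sets are complements of single vertices and $m=1$. The rim is not critical, because its weights equal $3\gamma=17/80<1$. Each critical set thus contains a rim edge and a spoke. These give closed paths of weights $(17/80)^2$ and $40\,(17/80)^2$. Since $\log40/\log(17/80)$ is irrational, every critical set is nonarithmetic.

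By Theorem~\ref{thm:main}(iii), $K^{1-1/\kappa}(\widehat C^K-C)$ has a non-Gaussian stable limit, although $A$ is symmetric and nonnegative with $\rho(A)=0.85$.

\section{Conclusion}\label{sec:conclusion}

The regenerative Ulam--von Neumann estimator is governed by the spectral radii that remain after one state is deleted. It is consistent exactly when $r(1)<1$, a condition that does not depend on $P$. It satisfies the usual CLT exactly when $r(2)<1$. Between these thresholds the order of the error is determined by $\kappa$ and $m$.

Two points about the limit laws are left open. For $\kappa\le2$, the proof expresses the parameters of the limit as expectations over the links, not in closed form. For $1<\kappa<2$ with an arithmetic critical set, we obtain the exact order of the error and exclude normal limits, but we do not identify the subsequential limits.

\section*{Appendix A: Proof of Lemma~\ref{lem:product}}

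We use the renewal theorem on the line \cite[Section~XI.9]{Feller}. Consider a random walk whose steps have a finite mean $\eta>0$. Its renewal measure has uniformly bounded mass on unit intervals. Its mass on $(z,z+h]$ tends to $h/\eta$ as $z\to\infty$. This holds for every $h>0$ if the step law is not concentrated on any lattice $h'\mathbb Z$, and for $h$ equal to the span of the step law otherwise.

\subsubsection*{One factor}

Let $V$ have the law \eqref{eq:run}. A loop is a closed path. By \eqref{eq:Q}, its probability times the $\kappa$-th power of the modulus of its weight equals its probability under $Q$. The $Q$-chain completes $\omega_S$ again after a time with a geometric tail. Hence $\widehat\lambda(dl)=|l|^\kappa\lambda_S(dl)$ is a probability measure, under which $\log|l|$ has a finite mean $\eta$. Jensen's inequality gives
\[
e^{-\kappa\eta}\le\int|l|^{-\kappa}\,\widehat\lambda(dl)=q_S<1,
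\]
so $\eta>0$. The measure
\[
U(dz)=\ex\big[|V|^\kappa;\log|V|\in dz\big]
\]
is $1-q_S$ times the renewal measure of the walk with steps $\log|l|$, $l\sim\widehat\lambda$. Moreover,
\[
e^{\kappa y}\,\pr[|V|>e^y]=\int_{(y,\infty)}e^{-\kappa(z-y)}\,U(dz),\qquad U((-\infty,0])\le1 .
\]
The renewal theorem gives (a) and (b) for $k=1$. It also shows that the integral converges as $y\to\infty$ if the step law is not concentrated on a lattice.

Let $S$ be nonarithmetic, and suppose that the steps lie in $h\mathbb Z$. Let $\omega$ be a closed path in $S$ from the initial state of $\omega_S$. After a marker of type $S$, both $\omega_S$ and the concatenation $\omega\omega_S$ split into loops. So the logarithm of the modulus of the weight of $\omega$ lies in $h\mathbb Z$. Any closed path in $S$ can be inserted into $\omega_S$, so the same holds for all closed paths in $S$. This is a contradiction, and thus $x^\kappa\pr[|V|>x]$ converges.

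To treat signs, write $U=U^++U^-$ according to the sign of $V$. Observe the partial products of i.i.d.\ variables with law $\widehat\lambda$ only when they are positive. The gaps between observations have geometric tails. By Wald's identity, the logarithms of the observed values form a random walk with a finite positive mean step. The measure $U^+$ is $1-q_S$ times its renewal measure. Its step law charges $\log l$ for each positive atom $l$ of $\widehat\lambda$, and $2\log|l|$ for each negative atom. It is therefore not concentrated on a lattice. As above, $x^\kappa\pr[V>x]$ and $U^+((0,y])/y$ converge. Subtraction gives the same for $-V$ and $U^-$. This proves (c) for $k=1$.

\subsubsection*{Several factors}

We need an elementary fact about convolutions. Let $U$ be a measure on $\Real$ with uniformly bounded mass on unit intervals, with $\int e^{-\kappa z}U(dz)\le1$, and with $U((0,y])/y\to c_0$. Let $0\le f(y)\le e^{\kappa y}$ for all $y$. Suppose that, for an integer $n\ge0$, the limit points of $f(y)/y^n$ as $y\to\infty$ lie in $[c_1,c_2]\subset[0,\infty)$. Then the limit points of
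\[
y^{-n-1}\int f(y-z)\,U(dz)
\]
lie in $[c_0c_1/(n+1),\,c_0c_2/(n+1)]$.

Indeed, given $\epsilon>0$, choose $y_0$ so that $f(y)/y^n\in[c_1-\epsilon,c_2+\epsilon]$ for $y\ge y_0$. The range $z\le0$ contributes $O(y^n)$ to the integral, by the exponential moment of $U$. The range $z>y-y_0$ contributes $O(1)$. On the remaining range, use
\[
y^{-n-1}\int_{(0,y-y_0]}(y-z)^n\,U(dz)\to\frac{c_0}{n+1},
\]
which follows from $U((0,y])/y\to c_0$. Letting $\epsilon\to0$ proves the fact.

We now argue by induction on $k$. Write $V=V'V''$, where $V'$ has $k-1$ factors and $V''$ is a single factor with measures $U$ and $U^\pm$ as above. Conditioning on $V''$ gives
\begin{align*}
e^{\kappa y}\,\pr[|V|>e^y]&=\int f(y-z)\,U(dz), & f(y)&=e^{\kappa y}\,\pr[|V'|>e^y],\\
\ex[|V|^\kappa;|V|\le e^y]&=\int f_0(y-z)\,U(dz), & f_0(y)&=\ex[|V'|^\kappa;|V'|\le e^y],\\
e^{\kappa y}\,\pr[\pm V>e^y]&=\int f_\pm(y-z)\,U^+(dz)+\int f_\mp(y-z)\,U^-(dz), & f_\pm(y)&=e^{\kappa y}\,\pr[\pm V'>e^y].
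\end{align*}
Apply the convolution fact with $n=k-2$ in the first and third lines, and with $n=k-1$ in the second. This proves (a), (b) and (c). \qed

\end{document}
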